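# Exact Support Asymptotics of Gaussian Mixture NPMLEs in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of atoms of the unconstrained Gaussian location NPMLE when the data come from a fixed finite mixture on $\mathbb R^d$. In every fixed dimension it is $(c_d+o_{\mathbb P}(1))(\log n)^{d/2}$, where $c_d\in(0,\infty)$ does not depend on the true mixture. For $d\ge2$, the previous bounds were of order $(\log n)^{d/2}/\log\log n$ from below and $n$ from above. All but a vanishing fraction of the atoms lie in a ball of radius $\sqrt{(\log n)/2}$, where they converge locally to the contact set of an obstacle problem for a stationary Gaussian field.

**Contents.** 1 Introduction. 2 Likelihood Curvature and Analytic Tools. 3 Gaussian Approximation of the Fit. 4 Support Upper Bounds. 5 The Stationary Limit.

## 1 Introduction

A Gaussian location mixture on $\mathbb R^d$ has density $p_G(x)=\int\phi(x-a)\,dG(a)$, where $\phi$ is the standard normal density. The nonparametric maximum likelihood estimator (NPMLE) $\widehat G_n$ of Robbins [Rob50] and Kiefer–Wolfowitz [KW56] maximizes $\sum_i\log p_G(X_i)$ over all probability measures $G$. It therefore selects its own number of components.

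The draft [Ano26] showed that this number diverges even when the truth has finite support: with probability tending to one, it is at least $c(\log n)^{d/2}/\log\log n$. The known upper bounds are far larger. Polyanskiy–Wu [PW20] give $O_{\mathbb P}(\log n)$ for $d=1$, and for $d\ge2$ we know of no published bound better than $n$. The multivariate gap is pointed out in [Ano26], and Han–Shen–Wu [HSW26, Section 4] pose the unconstrained problem as open. We close the gap and identify the leading constant.

### Preliminaries and notation

Throughout, $G_0=\sum_m\pi_m\delta_{\theta_m}$ has finitely many distinct atoms with $\pi_m>0$. The observations $X_1,\dots,X_n$ are i.i.d. with density $p_0=p_{G_0}$. Their law is $P$ and their empirical measure is $P_n$. Set

$$R=\sqrt{2\log n},\qquad T=R^{2/3},\qquad \Theta=\max_m|\theta_m|,\qquad k(a)=e^{-|a|^2/2}.$$

We write $B_r$ for the closed ball of radius $r$ about the origin, $\omega_d$ for the volume of $B_1$, and $N_n(A)$ for the number of atoms of $\widehat G_n$ in $A$. Cubes are axis-parallel, and a lattice cube is an integer translate of $[0,1)^d$. The dot product on $\mathbb C^d$ is bilinear.

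Constants $c,C$ may depend on $G_0$ and $d$, and $n$ is always large. A quantity is *negligible* if it is $O(e^{-AR})$ for every fixed $A$, uniformly in the parameters in question. Examples are $n^{-c}$ and $e^{-cT^2}$. The symbol $\approx$ means equality up to a negligible error.

For a point $a$ and a signed measure $\nu$, put

$$h=\log\frac{p_0}{\phi},\qquad q_a=\frac{\phi(\cdot-a)}{p_0},\qquad q_\nu=\int q_a\,d\nu(a),\qquad f=q_{\widehat G_n}.$$

We use two results on the NPMLE. First, almost surely it is unique, it has at most $n$ atoms, these lie in the convex hull of the sample, and

$$P_n(q_a/f)\le1\quad\text{for all }a,\qquad\text{with equality on }\operatorname{supp}(\widehat G_n).\tag{1.1}$$

See [Wan26, Proposition 1 and Theorem 1], which builds on [Lin83, SGS25]. Second, Saha–Guntuboyina [SG20, Theorem 2.1] give

$$\mathbb P\Big\{\big\|\sqrt{p_{\widehat G_n}}-\sqrt{p_0}\big\|_2^2\ge Ct^2(\log n)^{d+1}/n\Big\}\le2n^{-t^2},\qquad t\ge1.\tag{1.2}$$

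### Gaussian location mixtures

The main theorem is a law of large numbers for the support size.

**Theorem 1.1.** *For every $d\ge1$ there is $\rho_d\in(0,\infty)$ such that, for every finitely supported $G_0$ on $\mathbb R^d$,*

$$\frac{|\operatorname{supp}(\widehat G_n)|}{(\log n)^{d/2}}\longrightarrow2^{-d/2}\omega_d\,\rho_d\qquad\text{in probability.}$$

To describe $\rho_d$, let $Z$ be the centered Gaussian field on $\mathbb R^d$ with covariance $k(a-b)$. Consider the problem of finding a Radon measure $\mu$ with

$$\mu\ge0,\qquad k*\mu\ge Z\ \text{ on }\mathbb R^d,\qquad k*\mu=Z\ \text{ on }\operatorname{supp}(\mu).\tag{1.3}$$

Call a point $b$ *regular* if $3\sqrt R\le|b|\le R/2-2T$ and $|b\cdot(\theta_m-\theta_{m'})|\ge\sqrt R$ for all $m\ne m'$. Regular points fill a fraction $1-o(1)$ of $B_{R/2}$.

**Theorem 1.2.** *Almost surely, (1.3) has a unique solution. Its support $\mathcal S$ is a stationary ergodic point process whose intensity is the constant $\rho_d$ of Theorem 1.1. For every deterministic sequence of regular points $b_n$, the point process $\operatorname{supp}(\widehat G_n)-b_n$ converges in distribution to $\mathcal S$.*

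The main difficulty is the upper bound for $d\ge2$. Weak convergence cannot distinguish one atom from a tight cluster, and one-variable zero counting is unavailable. We instead move the observations and apply Stein's identity to the maximized likelihood.

Inside $B_{R/2}$, oscillating displacements show that the span of the fitted components has little energy at high frequencies. A trace identity turns this into bounds on all moments of the local atom counts. Outside $B_{R/2}$, the Gaussian approximation fails. There we move each extreme observation separately and show that only $O_{\mathbb P}(R^{d-1/6+\epsilon})$ atoms remain. Finally, we prove that all contacts in (1.3) are nondegenerate, so that atom counts pass to the limit.

We do not obtain a closed form for $\rho_d$, and we do not treat the Poisson model also studied in [Ano26].

### Related literature

The closest work is [Ano26]. The normalized scores, their limiting covariance $k$, and the radius $R/2$ all appear in its lower-bound constructions. Its comparison of likelihood values is not used here.

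When the atoms are constrained to a fixed cube, Han–Shen–Wu [HSW26] prove the bounds $O_{\mathbb P}((\log n/\log\log n)^d)$ in general and $O_{\mathbb P}(1)$ for finite mixtures, using a multivariate Jensen inequality. Like them, we split the optimality function into a fluctuation term and an estimation term. Jiang [Jia26] proves polylogarithmic sparsity of a randomly reweighted NPMLE, also on a compact set.

Several ingredients have precedents. Wang's uniqueness proof [Wan26] uses convexity of the optimal value in the data, and the fact that differentiating in the data multiplies each component by its location. Relating active parameters to Stein's divergence [Ste81] is standard in regression [MW00, ZHT07, PP19]. The transform in Section 2.3 is Bargmann's [Bar61]. Controlling a mixing measure near a finite one by polynomial moments follows [WY20, ZV26]. For generic nondegeneracy in finite-dimensional convex optimization, see [DL11].

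## 2 Likelihood Curvature and Analytic Tools

This section collects three tools: an exact finite-sample inequality for the NPMLE, a derivative bound for exponential sums, and an identity for the kernel $k$. None requires the atoms to be separated.

### 2.1 Stein Inequalities

Let $\mathcal V$ be the space of functions $s=q_\nu/f$ with $\nu$ a signed measure on $\operatorname{supp}(\widehat G_n)$, and put $\|s\|_n^2=\sum_is(X_i)^2$. By (1.1), $\sum_is(X_i)=n\nu(\mathbb R^d)$. If $\|s\|_n=0$, then $\widehat G_n\pm t\nu$ are maximizers for small $t$, so $\nu=0$ by uniqueness. Thus $\mathcal V$ is a Euclidean space whose dimension is the number of atoms.

Let $(s_j)$ be an orthonormal basis of $\mathcal V$. For a vector field $W$, write $\nabla^*W=-\operatorname{div}(p_0W)/p_0$.

**Lemma 2.1.** *For every deterministic smooth vector field $W$ with compact support,*

$$\mathbb E\sup_{s\in\mathcal V\setminus\{0\}}\frac{\{P_n(W\cdot\nabla s)\}^2}{P_ns^2}\le\mathbb E\Big[nP_n(\nabla^*W)\,P_n(W\cdot\nabla\log f)-P_n\big((W\cdot\nabla)^2\log f\big)\Big].\tag{2.1}$$

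*For every deterministic smooth $w\ge0$ with $w$ and $\nabla w$ bounded,*

$$\mathbb E\sum_{i,j}w(X_i)|\nabla s_j(X_i)|^2\le\mathbb E\sum_i\nabla^*(w\nabla\log f)(X_i).\tag{2.2}$$

*Proof.* Let $\Lambda(\mathbf x)=\max_G\sum_i\log q_G(x_i)$. The function $\Lambda+\sum_ih(x_i)$ is a supremum of sums of log-Laplace transforms, so it is convex. By Alexandrov's theorem, $\Lambda$ has a second-order expansion almost everywhere, and its distributional Hessian dominates the pointwise Hessian $\nabla^2\Lambda$.

Take $s=q_\nu/f\in\mathcal V$ and $\mathbf v\in\mathbb R^{nd}$. Using the normalization of $\widehat G_n+t\nu$ as a competitor gives, for small $|t|$,

$$\Lambda(\mathbf X+t\mathbf v)\ge\sum_i\log f(X_i+tv_i)+\sum_i\log\{1+ts(X_i+tv_i)\}-tn\nu(\mathbb R^d),$$

with equality at $t=0$. Compare the expansions and optimize over $s$. This gives $\nabla_i\Lambda=\nabla\log f(X_i)$ and

$$\mathbf v^\top\nabla^2\Lambda\,\mathbf v\ge\sum_iv_i^\top\nabla^2\log f(X_i)v_i+\sum_j\Big(\sum_iv_i\cdot\nabla s_j(X_i)\Big)^2.$$

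Since the atoms lie in the convex hull of the sample,

$$|\nabla\log f|^2+|\nabla^2\log f|\le C(1+\max_i|X_i|)^2.\tag{2.3}$$

Let $\mathbf p$ be the joint density of the sample. Let $A$ be a smooth positive semidefinite matrix field on $\mathbb R^{nd}$, bounded together with its gradient. Integration by parts gives

$$\mathbb E\operatorname{tr}(A\nabla^2\Lambda)\le-\mathbb E\big[\nabla\Lambda\cdot\operatorname{div}(\mathbf pA)/\mathbf p\big],$$

where (2.3) justifies removing a cutoff at infinity. The block-diagonal choice $A=\operatorname{diag}(w(x_i)\mathrm{Id}_d)$ gives (2.2). For (2.1), take $A=\mathbf v\mathbf v^\top/n$ with $v_i=W(x_i)$, and use

$$\operatorname{div}(\mathbf p\,\mathbf v\mathbf v^\top)/\mathbf p=(\mathbf v\cdot\nabla)\mathbf v-\mathbf v\sum_i\nabla^*W(x_i).\qquad\square$$

### 2.2 Exponential Sums

Markov-type inequalities for exponential sums are classical; see [BE95]. The following crude version suffices.

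**Lemma 2.2.** *Let $U(x)=\sum_{j=1}^Kc_je^{a_j\cdot x}$, with $c_j$ real and $a_j\in B_A$, where $A\ge1$. Let $I$ be a unit cube, $\|U\|_I=\sup_I|U|$, and $L=C_0K^3A$ for a large absolute constant $C_0$. Then, for $x\in I$ and $z\in\mathbb C^d$,*

$$\|\partial^\alpha U\|_I\le L^{|\alpha|}\|U\|_I,\qquad|U(x+z)|\le e^{\sqrt dL|z|}\|U\|_I,\qquad\|U\|_I\le CL^{d/2}\|U\|_{L^2(I)}.$$

*Proof.* First suppose that $d=1$, $I=[0,1]$ and $|a_j|\le1/(2K)$. Put $D=\max_{j<K}|U^{(j)}(0)|$. In the equation $\prod_j(\partial-a_j)U=0$, the non-leading coefficients have absolute sum at most $e^{1/2}-1<1$. Hence $|U^{(j)}(0)|\le D$ for all $j$.

Let $\Pi$ be the Taylor polynomial of $U$ of degree $m=C_1K$. Markov's polynomial inequality gives $\|\Pi'\|_I\le2m^2\|\Pi\|_I$ and $D\le(2m^2)^K\|\Pi\|_I$. For large $C_1$,

$$\|U-\Pi\|_I+\|U'-\Pi'\|_I\le4D/m!\le\|\Pi\|_I/2.$$

Thus $\|U'\|_I\le CK^2\|U\|_I$.

In general, rescale and apply this bound on coordinate segments of length $1/(2KA)$ inside $I$. Derivatives of $U$ have the same form as $U$, so the first inequality follows by iteration. The second follows by Taylor expansion. For the third, $|U|\ge\|U\|_I/2$ on a subcube of side $c/L$. $\square$

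### 2.3 A Trace Identity

A real signed measure $\nu$ has polynomial growth if $|\nu|(B_r)$ is bounded by a polynomial in $r$. For such $\nu$, define

$$\mathcal B\nu(x,y)=e^{-|y|^2/2}\int k(a-x)e^{iy\cdot a}\,d\nu(a),\qquad x,y\in\mathbb R^d.$$

For compactly supported $\nu$, let $\|\nu\|_k^2=\iint k(a-b)\,d\nu(a)\,d\nu(b)$. For a finite nonempty set $S$, put

$$K_S(x,y)=\sup\{|\mathcal B\nu(x,y)|^2:\operatorname{supp}(\nu)\subset S,\ \|\nu\|_k=1\}.$$

The next lemma shows that $S$ cannot have many points in a unit cube unless $K_S$ is appreciable at large $|y|$.

**Lemma 2.3.** *Let $\nu,\nu'$ have polynomial growth and let $0<\beta<1$. Then*

$$\int e^{-\beta|a|^2}(k*\nu')(a)\,d\nu(a)=\pi^{-d}\iint e^{-\beta(x-iy)\cdot(x-iy)}\,\mathcal B\nu\,\overline{\mathcal B\nu'}\,dx\,dy.\tag{2.4}$$

*This also holds for $\beta=0$ if one of the measures has compact support. Moreover $K_S\le1$, and for every $a_0$,*

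$$\sum_{a\in S}e^{-\beta|a-a_0|^2}\le2\pi^{-d}\iint e^{-\beta|x-a_0|^2+\beta|y|^2}K_S(x,y)\,dx\,dy.\tag{2.5}$$

*Proof.* The integrals in (2.4) converge absolutely, so it suffices to treat $\nu=\delta_a$ and $\nu'=\delta_b$. Substitute $x=(a+b)/2+x'$ and $y=i(a-b)/2+y'$, shifting the contour. The right side becomes $k(a-b)$ times the average of the entire function $e^{-\beta z\cdot z}$ at $z=a+x'-iy'$ under the density $\pi^{-d}e^{-|x'|^2-|y'|^2}$. By the mean value property, this average is $e^{-\beta|a|^2}$.

The function $|\mathcal B\nu|$ is covariant under translations, so we need only check $K_S\le1$ at $x=0$. With $m_\alpha=\int a^\alpha k(a)\,d\nu$,

$$\|\nu\|_k^2=\sum_\alpha\frac{m_\alpha^2}{\alpha!},\qquad\mathcal B\nu(0,y)=e^{-|y|^2/2}\sum_\alpha\frac{(iy)^\alpha m_\alpha}{\alpha!},$$

and Cauchy–Schwarz applies.

For (2.5), take $a_0=0$. The left side is the trace of multiplication by $e^{-\beta|a|^2}$ on measures supported in $S$. Compute this trace by (2.4) in a $\|\cdot\|_k$-orthonormal basis $(\nu_j)$. Treating real and imaginary parts separately gives $\sum_j|\mathcal B\nu_j|^2\le2K_S$. $\square$

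## 3 Gaussian Approximation of the Fit

This section converts (1.2) into pointwise estimates and linearizes the optimality condition (1.1). The result, Proposition 3.3, is a finite-sample version of (1.3).

### 3.1 Normalized Scores

The function $h$ is convex, and its derivatives of every positive order are bounded. Also $h=H+O(1)$, where $H(x)=\max_m\theta_m\cdot x$. Completing the square gives

$$q_a(x)\sqrt{p_0(x)}=(2\pi)^{-d/4}\exp\{|a|^2/2-|x-2a|^2/4-h(x)/2\}.\tag{3.1}$$

Let $\sigma_a=\|q_a\|_{L^2(P)}$ and $e_a=q_a/\sigma_a$. Then

$$\sigma_a\asymp e^{|a|^2/2-H(a)},\qquad e_a\sqrt{p_0}\ge ce^{-|x-2a|^2/3},\qquad|\partial_a^\alpha e_a|\sqrt{p_0}\le C_\alpha e^{-|x-2a|^2/5}.\tag{3.2}$$

For the derivatives, note that $\nabla_a\log e_a=x-P(xe_a^2)=x-2a+O(1)$. The higher derivatives of $\log e_a$ are multiples of cumulants of the density $e_a^2p_0$, and so are bounded.

It follows that $\kappa(a,b)=P(e_ae_b)$ is at least $ce^{-C|a-b|^2}$, and that $\kappa$ and each of its derivatives are $O(e^{-c|a-b|^2})$. We also use the bound $|\nabla_x^jq_a|\le C_j(1+|a|)^jq_a$.

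Let $\mathcal C=\operatorname{conv}\{\theta_m\}$, define $R_1=R-o(1)$ by $ne^{-R_1^2/2}=R^{3/2}$, and let $\Omega$ be the convex set $\mathcal C+B_{R_1}$. Averaging $|x-\theta_m|^2$ with the barycentric weights of the point of $\mathcal C$ nearest to $x$ gives $\min_m|x-\theta_m|^2\le\operatorname{dist}(x,\mathcal C)^2+\Theta^2$. Hence $p_0\asymp e^{-\operatorname{dist}(x,\mathcal C)^2/2}$, and

$$np_0\ge cR^{3/2}\text{ on }\Omega,\qquad np_0\le CR^{3/2}\text{ off }\Omega,\qquad nP(\Omega^c)\le CR^{d-1/2}.\tag{3.3}$$

The last bound uses the Gaussian tail $CR_1^{d-2}e^{-R_1^2/2}$. On the smaller set $B_{R-\log R}$ we have $np_0\ge e^{R\log R/2}$.

Rosenthal's inequality gives, for every fixed $p\ge2$,

$$Pg^2\le C\ \text{ and }\ \sup|g|\le C\sqrt n\quad\Longrightarrow\quad\mathbb E|\sqrt n(P_n-P)g|^p\le C_p.\tag{3.4}$$

By (3.2) and (3.3), this applies to every derivative of the field

$$Z_n(a)=\sqrt n(P_n-P)(\mathbf 1_\Omega e_a).$$

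Sobolev embedding then gives $\mathbb E\|Z_n\|_{C^3(Q)}^2\le C$ for every unit cube $Q$.

### 3.2 Pointwise Bounds

Let $\eta_n=1/\lceil e^{R\sqrt{\log R}}\rceil$, which is negligible. Let $\mathcal E$ be the event on which:

- all observations lie in $B_{4R}$;
- the event in (1.2) with $t=4$ does not occur;
- $|P_n(A)/P(A)-1|\le\eta_n$ for every cell $A\subset B_{R-\log R}$ of the grid of mesh $\eta_n$.

Each such cell has $\eta_n^2nP(A)\ge e^R$, so Chernoff's bound gives $\mathbb P(\mathcal E^c)\le n^{-10}$. On $\mathcal E$, every lattice cube $I\subset B_{R-\log R}$ and every $C^1$ function $g$ satisfy

$$|(P_n-P)(g\mathbf 1_I)|\le\eta_ne^{CR}\sup_Ip_0(|g|+|\nabla g|).\tag{3.5}$$

Put $\mathcal E'=\mathcal E\cap\{P_n(1/p_0)\le e^R\}$. Markov's inequality gives $\mathbb P(\mathcal E\setminus\mathcal E')\le CR^de^{-R}$.

Divide the parameter space into the *core* $B_{\Theta+1}$, the *bulk* $B_{R/2-\log R}\setminus B_{\Theta+1}$, and the remaining *edge*. Write

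$$u=f-1=q_{\widehat G_n-G_0}=u_c+u_b+u_e$$

accordingly, so that $u_b,u_e\ge0$. Let $\mu_n$ be the restriction of $\sqrt n\,\sigma_a\,\widehat G_n(da)$ to the bulk.

**Lemma 3.1.** *On $\mathcal E$ the following hold for $0\le j\le3$.*

*(a) For $g\in C^2(B_{\Theta+1})$, we have $\sqrt n\,|\int_{B_{\Theta+1}}g\,d(\widehat G_n-G_0)|\le R^C\|g\|_{C^2}$. In particular $\sqrt n|\nabla^ju_c(x)|\le R^Ce^{C|x|}$, and $f\ge1/2$ on $B_{4R}$.*

*(b) On $\Omega$, $\sqrt{np_0}\,(u_b+u_e+|\nabla^ju|)\le R^C$. Hence $\nabla^ju$ is negligible on $B_{R-\log R}$.*

*(c) Every unit cube satisfies $\mu_n(Q)\le R^C$. Hence $\sqrt{np_0}\,|\nabla^j(u_c+u_b)|\le R^C$ on $\mathbb R^d$.*

*(d) On $B_{R-T}$, $\sqrt{np_0}\,|\nabla^ju_e|$ is negligible.*

*Proof.* (a) A fixed polynomial $\Pi$ equals $\phi*\widetilde\Pi$ for another polynomial $\widetilde\Pi$. Since the atoms lie in $B_{4R}$, Cauchy–Schwarz and the Hellinger bound give

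$$\Big|\int\Pi\,d(\widehat G_n-G_0)\Big|=\Big|\int\widetilde\Pi\,(p_{\widehat G_n}-p_0)\Big|\le R^Cn^{-1/2}.$$

If $\|g\|_{C^2}\le1$, choose a polynomial $\Pi_g$ of bounded degree and coefficients with the same value and gradient as $g$ at each $\theta_m$. Then $|g\mathbf 1_{B_{\Theta+1}}-\Pi_g|\le\Pi_0$ for a fixed polynomial $\Pi_0=C(1+|a|^2)^C\prod_m|a-\theta_m|^2$, which vanishes on $\operatorname{supp}(G_0)$. Apply the display to $\Pi_g$ and $\Pi_0$. The other assertions follow by taking $g(a)=\nabla_x^jq_a(x)$ and using $f\ge1+u_c$.

(b) Let $v=u_b+u_e$. Since $\min(v,v^2)\le C\{(\sqrt f-1)^2+u_c^2\}$, we have $P\min(v,v^2)\le R^C/n$. Unless $v\equiv0$, both $\log v$ and $\log p_0$ are $CR$-Lipschitz on $B_{2R}$. Integrating over a ball of radius $1/R$ gives $np_0\min(v,v^2)\le R^C$ on $\Omega$. Now use $np_0\ge1$, the bound $|\nabla^jv|\le CR^jv$, and (a).

(c) Evaluate (b) at $x=2a$, where $a$ is a bulk point of $Q$, and use (3.2).

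(d) Let $a\in B_{4R}$ be in the edge and let $x\in B_{R-T}$. The unit ball centered at $x+(T/2)a/|a|$ lies in $\Omega$. By (3.1), on that ball $\log(q_a\sqrt{p_0})$ exceeds its value at $x$ by at least

$$\tfrac T2\big(\tfrac T2-\log R\big)-\tfrac{T^2}{16}-CR\ge\tfrac{T^2}8.$$

Thus $q_a\sqrt{p_0}(x)\le Ce^{-T^2/8}\int_\Omega q_a\sqrt{p_0}$. Integrate over the edge atoms and apply (b). $\square$

### 3.3 Linearized Optimality

Call a function or vector field $s$, possibly random or complex, *localized* if

$$\sqrt{p_0(x)}\,|\nabla^js(x)|\le e^{CR}\exp\{-c\operatorname{dist}(x,B_{R-3T/2})^2\},\qquad j\le2.$$

Fix a smooth cutoff $\chi$ with bounded derivatives and $\mathbf 1_{B_{R-T-1}}\le\chi\le\mathbf 1_{B_{R-T}}$. For localized functions, empirical expressions can be replaced by linear population expressions.

**Lemma 3.2.** *Let $s$ and $V$ be localized. On $\mathcal E$,*

$$P_n\big(\chi V\cdot\nabla(s/f)\big)\approx P(s\nabla^*V),\qquad P_n\big((\chi V\cdot\nabla)^2\log f\big)\approx0,$$

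$$\sqrt nP_n(\chi V\cdot\nabla\log f)\approx\sqrt nP\big((u_c+u_b)\nabla^*V\big).$$

*On $\mathcal E'$,*

$$P_n(s^2/f^2)\approx Ps^2,\qquad\sqrt nP_n(su/f)\approx\sqrt nP\big(s(u_c+u_b)\big).$$

*Proof.* We first insert $\chi$ into the last two empirical averages. On $B_{4R}$ we have $\sqrt n|u|/f\le R^Cp_0^{-1/2}$. This follows from Lemma 3.1(b) on $\Omega$, and from $|u|/f\le1$ and (3.3) off $\Omega$. Where $\chi\ne1$, the function $\sqrt{p_0}|s|$ is negligible. The insertion therefore costs a negligible multiple of $P_n(1/p_0)\le e^R$.

Each of the five integrands $g$, including any factor $\sqrt n$, is now supported in $B_{R-T}$ and satisfies $p_0(|g|+|\nabla g|)\le e^{CR}$. By (3.5), we may replace $P_n$ by $P$.

By Lemma 3.1(b), every factor $1/f$ may then be replaced by one, and the second expression is negligible. By Lemma 3.1(d), we may delete $u_e$. By Lemma 3.1(c) and localization, we may remove $\chi$. Integration by parts finishes the proof. $\square$

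Define $Y_n(a)=\sqrt n\{Pe_a-P_n(e_a/f)\}$. By (1.1), $Y_n$ is nonnegative and vanishes at every fitted atom.

**Proposition 3.3.** *Let $\mathcal A_n=\{\log R\le|a|\le R/2-3T/4\}$. On $\mathcal E'$,*

$$Y_n(a)=\int\kappa(a,b)\,d\mu_n(b)-Z_n(a)+o(1)\qquad\text{in }C^2(\mathcal A_n).\tag{3.6}$$

*Moreover $\mathbb E[\mu_n(Q)^2\mathbf 1_{\mathcal E}]\le C$ for every unit cube $Q\subset\mathcal A_n$.*

*Proof.* We have exactly $Y_n(a)=\sqrt nP_n(e_au/f)-\sqrt n(P_n-P)e_a$. For $a\in\mathcal A_n$ and $|\alpha|\le2$, the function $\partial_a^\alpha e_a$ is localized. Apply Lemma 3.2 to the first term. The contribution of $u_b$ is the integral in (3.6), and that of $u_c$ is at most $R^Ce^{-c|a|^2}=o(1)$. In the second term, the part outside $\Omega$ is negligible, because $\sqrt n\le Rp_0^{-1/2}$ there and $P_n(1/p_0)\le e^R$.

If $Q$ contains an atom, evaluating (3.6) at that atom gives $\mu_n(Q)\le C(1+\sup_Q|Z_n|)$ on $\mathcal E'$. On $\mathcal E\setminus\mathcal E'$, use Lemma 3.1(c). $\square$

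## 4 Support Upper Bounds

We now pass from masses to numbers of atoms. Proposition 4.1 uses (2.1) to treat the interior of $B_{R/2}$. Proposition 4.4 uses (2.2) to treat the rest of the parameter space.

### 4.1 Interior Atoms

Put $J=\lfloor R^{1/8}\rfloor$. The following moment bound is strong enough to make the truncation at $J$ inactive with high probability.

**Proposition 4.1.** *Let $Q$ be a unit cube centered at $a_0\in B_{R/2-T}$. For every $p\ge1$,*

$$\mathbb E\big[(N_n(Q)\wedge J)^p\mathbf 1_{\mathcal E'}\big]\le C_pM_0,$$

*where $M_0=1$ if $|a_0|\ge2\sqrt R$, and otherwise $M_0=R^C$ with $C$ independent of $p$.*

*Proof.* We first construct the displacements. Let $z=b+iy$ with $|b-a_0|\le\sqrt R$ and $|y|\le\sqrt R$. Put $\ell_z(x)=e^{z\cdot x-z\cdot z/2}$ and $\gamma_z=\|\ell_z\|_{L^2(P)}$. Gaussian integration gives

$$P(\ell_zq_a)=e^{z\cdot a},\qquad\gamma_z\asymp e^{|z|^2/2+H(b)},\qquad|P\ell_z|\le e^{-|z|^2/2}\gamma_z.\tag{4.1}$$

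With $z_{mm'}=z+\theta_m-\theta_{m'}$, define

$$V_z(x)=\frac1{\gamma_zp_0(x)}\sum_{m,m'}\pi_m\pi_{m'}e^{z\cdot\theta_m}z_{mm'}\int_0^1\phi(x-\theta_{m'}-tz_{mm'})\,dt.$$

The negative divergence of $z_{mm'}\phi(x-\theta_{m'}-tz_{mm'})$ is the $t$-derivative of $\phi(x-\theta_{m'}-tz_{mm'})$. Hence $\nabla^*V_z=(\ell_z-P\ell_z)/\gamma_z$.

After division by $p_0$, each Gaussian in $V_z$ has modulus $\sigma_ae^{t^2|y|^2/2}e_a$ for some $a=tb+O(1)$. This is at most $e^{CR}\gamma_ze_a$, and each $x$-derivative costs a factor $CR$. Thus $V_z$ is localized.

Next we bound

$$\Xi_z=\sup_{s\in\mathcal V\setminus\{0\}}\frac{|P_n(\chi V_z\cdot\nabla s)|^2}{P_ns^2}$$

by applying (2.1) to the real and imaginary parts of $\chi V_z$. The event $\mathcal E^c$ contributes negligibly, by (2.3) and the bound $|\chi V_z|+|\nabla(\chi V_z)|\le\sqrt n$. On $\mathcal E$, the last term of (2.1) is negligible by Lemma 3.2. The variable $\sqrt nP_n\nabla^*(\chi V_z)$ is centered and has bounded variance.

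For the remaining factor in (2.1), observe from (3.2) and (4.1) that

$$\frac{|e^{z\cdot a}|}{\gamma_z\sigma_a}\asymp e^{-|y|^2/2-|a-b|^2/2+H(a)-H(b)}\le Ce^{-|y|^2/2-|a-b|^2/4}.$$

On the core, $e^{z\cdot a}/\gamma_z$ has $C^2$ norm at most $Ce^{-|z|^2/4}$. Also $\sqrt n|P(u_c+u_b)|\le R^C$. Lemmas 3.1 and 3.2 therefore give, on $\mathcal E$,

$$\sqrt n\,|P_n(\chi V_z\cdot\nabla\log f)|\le Ce^{-|y|^2/4}\Big(1+R^Ce^{-|b|^2/4}+\int e^{-|a-b|^2/4}\,d\mu_n(a)\Big).$$

Negligible errors have been absorbed using $|y|^2\le R$. By Cauchy–Schwarz, Proposition 3.3 and Lemma 3.1(c),

$$\mathbb E\,\Xi_z\le CM_0e^{-|y|^2/4}.\tag{4.2}$$

We now compare $\Xi_z$ with $K_S$. Work on $\mathcal E'$, suppose that $N_n(Q)\ge1$, and let $S$ consist of $N_n(Q)\wedge J$ atoms in $Q$. Let $\nu$ be supported in $S$, with $Pq_\nu^2=1$. Then $q_\nu=q_{a_0}U$, where $U$ is an exponential sum with at most $J$ terms and exponents in $B_{\sqrt d}$. Apply Lemma 2.2 on the unit cube centered at $2a_0$, with $L\le CJ^3\le CR^{3/8}$. Together with (3.2), it gives

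$$\sqrt{p_0}\,|\nabla^jq_\nu|\le R^C\exp\{CL|x-2a_0|-|x-2a_0|^2/5\},\qquad j\le2.$$

So $q_\nu$ is localized. Since $q_\nu/f\in\mathcal V$, Lemma 3.2 and (4.1) yield

$$\gamma_z^{-2}\Big|\int e^{z\cdot a}\,d\nu(a)\Big|^2\le C\big(\Xi_z+e^{-|y|^2}\big)Pq_\nu^2.\tag{4.3}$$

By homogeneity, this holds for every $\nu$ supported in $S$.

Choose a true atom $\theta$ with $\theta\cdot a_0=H(a_0)$, and set $d\widetilde\nu=e^{|a-\theta|^2/2}d\nu$. The inequality $p_0\ge c\phi(\cdot-\theta)$ gives $Pq_\nu^2\le C\|\widetilde\nu\|_k^2$. Direct substitution gives

$$\gamma_z^{-1}\Big|\int e^{z\cdot a}\,d\nu\Big|\asymp e^{\theta\cdot b-H(b)}|\mathcal B\widetilde\nu(b+\theta,y)|,$$

and $H(b)-\theta\cdot b\le2\Theta|b-a_0|$. Hence, on $D=\{|x-a_0|^2+|y|^2\le R/4\}$, (4.3) implies

$$K_S(x,y)\le F(x,y):=1\wedge Ce^{C|x-a_0|}\big(\Xi_{x-\theta+iy}+e^{-|y|^2}\big).$$

Outside $D$ we use a deterministic bound. After translating $a_0$ to zero,

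$$|\mathcal B\nu(x,y)|=e^{-(|x|^2+|y|^2)/2}|U(x+iy)|,\qquad U(z)=\int e^{z\cdot a}k(a)\,d\nu(a).$$

Since $K_S\le1$, we have $|U|\le C\|\nu\|_k$ on the unit cube centered at zero. Lemma 2.2 then gives $K_S\le Ce^{CLr-r^2}$, where $r^2=|x-a_0|^2+|y|^2$. Outside $D$ this is at most $e^{-r^2/2}$.

Finally, apply (2.5) with $\beta=1/(8p)$:

$$(N_n(Q)\wedge J)\mathbf 1_{\mathcal E'}\le C+C\iint_De^{-\beta|x-a_0|^2+\beta|y|^2}F(x,y)\,dx\,dy.$$

Because $F\le1$, (4.2) gives

$$\|F(x,y)\|_{L^p}\le(\mathbb EF)^{1/p}\le CM_0^{1/p}e^{C|x-a_0|-|y|^2/(4p)}.$$

Minkowski's inequality completes the proof. $\square$

### 4.2 Exterior Atoms

For $|a|>R/2$, the function $q_a\sqrt{p_0}$ on $\Omega$ concentrates near the boundary, in a window that may have thickness only $1/R$. We first describe these windows.

Fix $t\in[\log R,30T]$, put $t'=4\sqrt{Rt}$, and define

$$\mathcal O=\{R/2-t'\le|a|\le4R\},\qquad\tau_a=\|\mathbf 1_\Omega q_a\|_{L^2(P)},\qquad\omega(x)=1+\{\operatorname{dist}(x,\partial\Omega)+1/R\}^{-1/2}.$$

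Let $\Omega'=\Omega\cap\{|x|\ge R-3t'\}$.

**Lemma 4.2.** *For each $a\in\mathcal O$ there are a point $x_a\in\Omega'$ and a set $I_a\subset\Omega'$ of volume $|I_a|\ge c/R$ such that*

$$q_a\sqrt{p_0}\le C\sqrt R\,\tau_ae^{-|x-x_a|^2/4}\ \text{ on }\Omega,\qquad\omega q_a\sqrt{p_0}\ge c\tau_a/|I_a|\ \text{ on }I_a.$$

*Proof.* By (3.1), the Hessian of $\psi=\log(q_a\sqrt{p_0})$ lies between $-C\,\mathrm{Id}$ and $-\frac12\mathrm{Id}$. Let $x_a$ maximize $\psi$ on $\Omega$. Either $x_a\in\partial\Omega$ or $x_a=2a+O(1)$, so $|x_a|\ge R-2t'-C$.

Let $\mathbf n$ be the unit vector pointing to $x_a$ from its nearest point in $\mathcal C$. Then $\nabla\psi(x_a)=(\lambda-1)\mathbf n$ with $1\le\lambda\le CR$, and $\lambda=1$ unless $x_a\in\partial\Omega$. Write $x=x_a-r\mathbf n+x_\perp$ with $x_\perp\perp\mathbf n$. On $\Omega$ we have $(\lambda-1)r\ge0$ and

$$\psi(x)\le\psi(x_a)-(\lambda-1)r-|x-x_a|^2/4.$$

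Let $I_a=\{1/\lambda\le r\le2/\lambda,\ |x_\perp|\le c\}$. The set $\Omega$ contains a ball of radius at least $R/2$ with outer normal $\mathbf n$ at $x_a$. This ball contains $I_a$ for small $c$, because $1/\lambda\ge1/(CR)$.

On $I_a$ we have $\psi\ge\psi(x_a)-C$ and $\omega\ge c\sqrt\lambda$, and $|I_a|\asymp1/\lambda$. The two bounds on $\psi$ give $\tau_a^2\asymp e^{2\psi(x_a)}/\lambda$, and both assertions follow. $\square$

For $s\in\mathcal V$, write $\mathbf Ds=\nabla(fs)/f=\nabla s+s\nabla\log f$. The next lemma bounds the total energy of $\mathcal V$ on the extreme observations.

**Lemma 4.3.** *Let $0\le w\le1$ be smooth and supported in $\{|x|\ge R-t\}$, with $|\nabla w|\le C$. For every $\epsilon>0$,*

$$\mathbb E\sum_{i,j}w(X_i)|\mathbf Ds_j(X_i)|^2\le C_\epsilon R^{d+1+\epsilon}\sqrt{Rt}.$$

*Proof.* We may assume $\epsilon<1/4$. Put $\mathcal Lg=\nabla^*(w\nabla g)$ and

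$$\Psi(g)=\mathcal L\log g+w|\nabla\log g|^2=\frac{\mathcal Lg}g+2w\frac{|\nabla g|^2}{g^2}.$$

Orthonormality gives $\sum_js_j(X_i)^2\le1$. By (2.2), it therefore suffices to bound $\mathbb E\sum_i\Psi(f)(X_i)$. By (2.3), we may restrict to $\mathcal E$. For $a\in B_{4R}$ we have $|\mathcal Lq_a|\le CR(R+|x|)q_a$, so $|\Psi(f)|\le CR^2$ at every observation.

Let $n_*$ be the number of observations outside $\Omega$, and set

$$v=\int_{\mathcal O}q_a\,d\widehat G_n(a),\qquad M=\sqrt n\int_{\mathcal O}\tau_a\,d\widehat G_n(a),\qquad\Sigma=nP_n\frac{\mathbf 1_\Omega v^2}{1+v},$$

$$\zeta=1+\sup_{a\in\mathcal O}\frac{\sqrt n}{\tau_a}\Big(|(P_n-P)(\mathbf 1_\Omega q_a)|+R^{-2}|(P_n-P)(\mathbf 1_\Omega\mathcal Lq_a)|\Big).$$

By Lemma 4.2 and (3.3), $\mathbf 1_\Omega q_a/\tau_a\le C\sqrt n$. Thus (3.4) applies to both processes in $\zeta$, and to their $a$-gradients divided by $R$. Sobolev embedding on cubes of side $1/R$ gives $\mathbb E\zeta^p\le C_pR^{2d}$ for every large $p$.

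We first reduce the problem to bounding $M$. By Lemma 3.1(a),(c) and (3.2), the function $f-1-v$ and its first two derivatives are at most $R^Ce^{-t'^2/5}$ on $\Omega\cap\operatorname{supp}(w)$. The expected number of observations in $\operatorname{supp}(w)$ is at most $e^{2Rt}$. Since $t'^2/5>3Rt$, replacing $\Psi(f)$ by $\Psi(1+v)$ on $\Omega$ costs $o(1)$ in expectation.

On $\Omega$,

$$\Psi(1+v)\le\mathcal Lv+CR^2\frac{v^2}{1+v}.$$

Also $P\mathcal Lv=0$, and splitting at $|x|=8R$ gives $n|P(\mathbf 1_{\Omega^c}\mathcal Lv)|\le CR^2nP(\mathbf 1_{\Omega^c}v)+o(1)$. Up to errors of expectation $o(1)$, we obtain

$$\sum_i\Psi(f)(X_i)\le CR^2\{n_*+\zeta M+\Sigma+nP(\mathbf 1_{\Omega^c}v)\}.\tag{4.4}$$

Integrating (1.1) over the atoms in $\mathcal O$ gives $P_n(v/f)=Pv$. Since $v\le f$,

$$nP_n\{\mathbf 1_\Omega v(1-1/f)\}+nP(\mathbf 1_{\Omega^c}v)=n(P_n-P)(\mathbf 1_\Omega v)+nP_n(\mathbf 1_{\Omega^c}v/f)\le\zeta M+n_*.$$

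On $\Omega$ we have $f\ge1+v+u_c$ and $|u_c|\le n^{-1/2}e^{CR}$, so $1-1/f\ge v/(1+v)-2|u_c|$. Lemma 4.2 gives $P(\mathbf 1_\Omega q_a)\le e^{-cR^2}\tau_a$. Hence $nP_n(\mathbf 1_\Omega v)\le(\sqrt ne^{-cR^2}+\zeta)M$, and the term involving $u_c$ is at most $\zeta M$. Therefore

$$\Sigma+nP(\mathbf 1_{\Omega^c}v)\le2\zeta M+n_*.\tag{4.5}$$

The right side of (4.4) is thus at most $CR^2(\zeta M+n_*)$.

To bound $M$, put $\xi=\mathbf 1_{\Omega'}\omega/\sqrt{np_0}$. By (3.3), $\xi\le CR^{-1/4}$. The level sets of $\operatorname{dist}(\cdot,\partial\Omega)$ in $\Omega$ bound convex subsets of $\Omega$, so they have area at most $CR^{d-1}$. Consequently

$$\mathbb E\|\xi\|_n^2=\int_{\Omega'}\omega^2\le CR^{d-1}(t'+\log R).\tag{4.6}$$

Lemma 4.2 gives

$$nP_n(\xi q_a)\ge\frac{c\sqrt n\,\tau_a}{|I_a|}\sum_i\frac{\mathbf 1_{I_a}(X_i)}{np_0(X_i)}.$$

The last sum has mean $|I_a|\ge c/R$, and its terms lie in $[0,CR^{-3/2}]$. It exceeds half its mean with probability at least $1-e^{-c\sqrt R}$. For $x\in\Omega$, the function $\log(q_a(x)/\tau_a)$ is $CR$-Lipschitz in $a$. A union bound over a $1/R$-net therefore shows that the event

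$$\mathcal F=\{\zeta\le R^{\epsilon/2}\}\cap\{nP_n(\xi q_a)\ge c\sqrt n\,\tau_a\text{ for all }a\in\mathcal O\}$$

fails with probability smaller than every power of $1/R$.

On $\mathcal E\cap\mathcal F$, integrate over the atoms in $\mathcal O$ and separate the observations with $v\le1$ from those with $v>1$. This gives

$$M\le CnP_n(\xi v)\le C\|\xi\|_n\sqrt\Sigma+CR^{-1/4}\Sigma.$$

Insert (4.5) and use $\zeta R^{-1/4}\to0$ to get $M\le C(\zeta\|\xi\|_n^2+n_*)$. Thus $\zeta M\le CR^\epsilon(\|\xi\|_n^2+n_*)$.

On all of $\mathcal E$, Lemmas 4.2 and 3.1(b) give $M\le C\int_\Omega\omega v\sqrt{np_0}\le R^C$. Hence $\mathcal E\setminus\mathcal F$ contributes $o(1)$. The bounds (3.3) and (4.6) now prove the lemma. $\square$

It remains to show that each exterior atom uses a definite amount of this energy. The key point is that $\mathbf D+\nabla h$ acts on $\mathcal V$ with the atoms as its joint eigenvalues, so we can put it in Schur's triangular form.

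**Proposition 4.4.** *For every $\epsilon>0$, $N_n(\{|a|\ge R/2-2T\})=O_{\mathbb P}(R^{d-1/6+\epsilon})$.*

*Proof.* Work on $\mathcal E$. Let $K$ be the minimum of this count and $\lceil R^d\rceil$, and select $K$ such atoms $a_1,\dots,a_K$. Apply Gram–Schmidt to the functions $q_{a_j}/f$ to obtain the first $K$ elements of the basis $(s_j)$.

Since $(\mathbf D+\nabla h)(q_a/f)=a\,q_a/f$, every coordinate of $(\mathbf D+\nabla h-a_j)s_j$ lies in the span of $s_1,\dots,s_{j-1}$. Taking the inner product with $s_j$ gives

$$a_j=\sum_is_j(X_i)\mathbf Ds_j(X_i)+O(1).\tag{4.7}$$

Fix $j\le K$ and write $s=s_j$. We claim that every vector field $W$ supported in $B_{R-2\log R}$ with bounded $C^1$ norm satisfies

$$nP_n(sW\cdot\mathbf Ds)=\tfrac12nP_n(s^2W\cdot x)+O(1).\tag{4.8}$$

Indeed, $g=fs$ is $e^{-h}$ times an exponential sum with at most $\lceil R^d\rceil$ terms and exponents in $B_{4R}$. On each lattice cube $I\subset B_{R-\log R}$, Lemma 2.2 gives

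$$\sup_Ip_0(|g|+|\nabla g|+|\nabla^2g|)^2\le e^{CR}P(g^2\mathbf 1_I).$$

By (3.5) and Lemma 3.1(b), the $P_n$-integrals over $I$ of $s^2$, $s^2W\cdot x$ and $sW\cdot\mathbf Ds$ equal the $P$-integrals of $g^2$, $g^2W\cdot x$ and $gW\cdot\nabla g$, up to negligible multiples of $P(g^2\mathbf 1_I)$. The first comparison gives $n\sum_IP(g^2\mathbf 1_I)\le2$. Now (4.8) follows from $P(gW\cdot\nabla g)=\frac12P(g^2\nabla^*W)$ and $\nabla^*W=W\cdot x+O(1)$.

Take a smooth partition of unity $\chi_0+\chi_1+\chi_2=1$ with bounded gradients, supported respectively in

$$\{|x|\ge R-3\log R\},\qquad\{R-21T\le|x|\le R-2\log R\},\qquad B_{R-20T}.$$

Put $m_l=nP_n(\chi_ls^2)$ and $\Gamma_l=nP_n(\chi_l|\mathbf Ds|^2)$, so that $m_0+m_1+m_2=1$. Combine (4.7) with (4.8) for $W=(\chi_1+\chi_2)a_j/|a_j|$:

$$\frac R2-2T\le\sqrt{m_0\Gamma_0}+\frac R2m_1+\frac{R-20T}2m_2+O(1).$$

Since $\sqrt{m_0\Gamma_0}\le Rm_0/4+\Gamma_0/R$ and $R/4\ge10T$, this implies $10T(1-m_1)\le\Gamma_0/R+3T$.

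If $m_1\le1/2$, it follows that $\Gamma_0\ge RT$. If $m_1>1/2$, then (4.8) with $W=\chi_1x/|x|$ gives $\sqrt{\Gamma_1}\ge m_1(R-21T)/2-O(1)\ge R/5$. In both cases,

$$1\le\frac{\Gamma_0}{RT}+\frac{25\,\Gamma_1}{R^2}.$$

Sum over $j\le K$, and apply Lemma 4.3 with $(w,t)=(\chi_0,3\log R)$ and $(w,t)=(\chi_1,21T)$. This yields

$$\mathbb E[K\mathbf 1_{\mathcal E}]\le C_\epsilon R^{d+1+\epsilon}\Big(\frac{\sqrt{R\log R}}{RT}+\frac{\sqrt{RT}}{R^2}\Big)\le C_\epsilon R^{d-1/6+2\epsilon}.$$

For small $\epsilon$ this is $o(R^d)$, so the truncation in $K$ is inactive with probability tending to one. $\square$

## 5 The Stationary Limit

This section proves both theorems. We solve (1.3), show that the normalized fitted masses converge to its solution, and then establish the nondegeneracy needed for convergence of atom counts.

### 5.1 The Obstacle Problem

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, which is the Cameron–Martin space of $Z$. The functions $k*\nu$ with $\nu$ finitely supported are dense in $\mathcal H$, and $\|k*\nu\|_{\mathcal H}=\|\nu\|_k$. The norm of $\mathcal H$ controls the uniform norm of every derivative. Almost surely, $Z$ and all its derivatives have polynomial growth.

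**Lemma 5.1.** *For every continuous $F$ of polynomial growth, (1.3) with $F$ in place of $Z$ has a unique solution $\mathcal M(F)$. The map $\mathcal M$ is measurable and commutes with translations, and*

$$\|k*\{\mathcal M(F+g)-\mathcal M(F)\}\|_{\mathcal H}\le\|g\|_{\mathcal H},\qquad g\in\mathcal H.\tag{5.1}$$

*Proof.* If $\mu\ge0$ and $k*\mu=F$ on its support, then $\mu(Q)\le e^{d/2}\sup_Q|F|$ for every unit cube $Q$. In particular, solutions have polynomial growth.

For existence, maximize $\int F\,d\mu-\frac12\|\mu\|_k^2$ over nonnegative measures on $B_r$. The maximizer satisfies (1.3) on $B_r$. The mass bound gives a vague subsequential limit as $r\to\infty$, along which $k*\mu$ converges locally uniformly. This limit is a solution.

Now let $\mu$ and $\mu'$ solve the problems for $F$ and $F+g$, and put $\nu=\mu'-\mu$. The conditions (1.3) show that $(k*\nu-g)\,d\nu$ is a nonpositive measure. By (2.4), the map $k*\nu'\mapsto\mathcal B\nu'$ extends to an isometry from $\mathcal H$ into $L^2(\pi^{-d}dx\,dy)$. Let $\widetilde g$ be the image of $g$. Integrating against $e^{-\beta|a|^2}$ with $\beta<1/4$, and extending (2.4) by density, gives

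$$\operatorname{Re}\iint e^{-\beta(x-iy)\cdot(x-iy)}\,\mathcal B\nu\,\overline{(\mathcal B\nu-\widetilde g)}\,dx\,dy\le0.$$

Let $D_\beta=\{\beta|x|^2+|y|^2\le\beta^{-1/4}\}$ and let $\beta\to0$. On $D_\beta$, the weight is uniformly $(1+o(1))e^{-\beta|x|^2}$. Since $|\mathcal B\nu|\le C(1+|x|)^Ce^{-|y|^2/2}$, the complement contributes $O(\beta^{-C}e^{-c\beta^{-1/4}})$. Hence $I_\beta=\pi^{-d}\iint_{D_\beta}e^{-\beta|x|^2}|\mathcal B\nu|^2$ satisfies

$$(1-o(1))I_\beta\le(1+o(1))\sqrt{I_\beta}\,\|g\|_{\mathcal H}+o(1).$$

Fatou's lemma gives $\pi^{-d}\iint|\mathcal B\nu|^2\le\|g\|_{\mathcal H}^2$. By (2.4), $|\int(k*\nu)\,d\nu'|\le\|g\|_{\mathcal H}\|\nu'\|_k$ for every finitely supported $\nu'$. This is (5.1).

Taking $g=0$ gives $k*\nu=0$, and so $\nu=0$ by the Fourier transform. This proves uniqueness, and with it translation covariance. Uniqueness and the compactness argument above also make $\mathcal M$ continuous, from locally uniform to vague convergence, on each set $\{|F|\le C(1+|a|)^C\}$. Hence it is measurable. $\square$

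From now on, write $\mu=\mathcal M(Z)$, $Y=k*\mu-Z$ and $\mathcal S=\operatorname{supp}(\mu)$. Uniqueness identifies every local limit of the NPMLE.

**Lemma 5.2.** *For regular points $b_n$, the pair $(\mu_n(b_n+\cdot),Y_n(b_n+\cdot))$ converges in distribution to $(\mu,Y)$, in the vague and $C^2_{\rm loc}$ topologies. The number of points of $\mathcal S$ in a unit cube has finite moments of all orders.*

*Proof.* Pass to a subsequence along which a single true atom $\theta$ maximizes $\theta_m\cdot b_n$. Regularity gives $h(2b_n+x)-h(2b_n)\to\theta\cdot x$. By (3.1) and dominated convergence, $(e_{b_n+a}\sqrt{p_0})(2b_n+x)$ converges in $L^2(dx)$ to $\phi(x-2a+\theta)^{1/2}$. Thus $\kappa(b_n+a,b_n+b)\to k(a-b)$. The derivative bounds on $\kappa$ upgrade this to locally uniform convergence of all derivatives.

We also have $Pe_{b_n+a}=1/\sigma_{b_n+a}\to0$, $P(\mathbf 1_{\Omega^c}e_{b_n+a}^2)\to0$, and $\mathbf 1_\Omega e_{b_n+a}\le CR^{-3/4}\sqrt n$. Lindeberg's theorem and the $C^3$ moment bound give $Z_n(b_n+\cdot)\Rightarrow Z$ in $C^2_{\rm loc}$.

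Proposition 3.3 makes $\mu_n(b_n+\cdot)$ tight. Together with Lemma 3.1(c), it also controls the tail of the integral in (3.6). On $\mathcal E'$, the part over $|b-b_n|>r$ has expected $C^2$ norm $O(e^{-cr^2})+o(1)$ on bounded neighborhoods of $b_n$. Every subsequential limit of the translated triple $(Z_n,\mu_n,Y_n)$ therefore has the form $(Z,\mu',k*\mu'-Z)$. Nonnegativity of $Y_n$ and its vanishing on $\operatorname{supp}(\mu_n)$ pass to the limit, so $\mu'=\mathcal M(Z)$.

The number of support points in an open cube is lower semicontinuous under vague convergence. Since $J\to\infty$ and $\mathbb P(\mathcal E')\to1$, Proposition 4.1 and Fatou's lemma give the last assertion. $\square$

### 5.2 Nondegenerate Contacts

By Lemma 5.2, stationarity and Borel–Cantelli, almost surely the unit ball about each $x$ contains at most $C(1+|x|)^{1/10}$ points of $\mathcal S$. Constants in this subsection may depend on the realization. This growth bound lets us isolate any one point by a function in $\mathcal H$.

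**Lemma 5.3.** *Under this growth bound, for every $a\in\mathbb R^d$ there is a smooth real function $\psi$ with $\psi(a)=1$ and $\psi=0$ on $\mathcal S\setminus\{a\}$, such that for every polynomial $\Pi$ we have $\psi^2\Pi=k*\gamma$ for a Schwartz function $\gamma$. In particular, $\psi^2\Pi\in\mathcal H$.*

*Proof.* Let $\eta(z)=\prod_{l\le d}\prod_{m\ge1}\operatorname{sinc}(z_l/m^2)$. Since $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, this entire function satisfies

$$\eta(0)=1,\qquad|\eta(x+iy)|\le Ce^{C|y|-c|x|^{1/2}}.$$

Choose $r$ so large that $\sum_{b'\ne b}|\eta(b-b')|\le1/4$ for every point $b$ of every $r$-separated set, the sum being over that set.

Set aside the finitely many points of $\mathcal S$ within distance $r$ of $a$. Color the others greedily, in order of increasing norm, so that the color classes $S_1,S_2,\dots$ are $r$-separated. A point $b\in S_j$ has at least $j-1$ other points within distance $r$, so $|b|\ge cj^{10}-1$.

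By a Neumann series, there are real coefficients $|c_b|\le4/3$ such that $\psi_j=1-\sum_{b\in S_j}c_b\,\eta(\cdot-b)$ vanishes on $S_j$. Moreover,

$$|\psi_j(a)-1|\le1/3,\qquad|\psi_j(x+iy)-1|\le Ce^{C|y|-c\operatorname{dist}(x,S_j)^{1/2}}.$$

For $z=x+iy$ and $j\ge C(1+|z|)^{1/5}$, the last bound is at most $Ce^{-cj^5}$. Thus $\prod_j\psi_j$ is entire, nonzero at $a$, and bounded by $\exp\{C(1+|z|)^{6/5}\}$.

Multiply this product by $(z-b)\cdot(z-b)$ for each point $b\ne a$ that was set aside, then by $e^{-z\cdot z/10}$, and normalize at $a$. The resulting $\psi$ satisfies $|\psi^2\Pi|\le C_\Pi e^{-c|x|^2+|y|^2/4}$. Shifting contours shows that the Fourier transform of $\psi^2\Pi$ and its derivatives are $O(e^{-|\xi|^2})$. Dividing by $\widehat k(\xi)\propto e^{-|\xi|^2/2}$ leaves a Schwartz function. $\square$

We can now exclude both ways in which the atom count could be discontinuous.

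**Proposition 5.4.** *Almost surely, $\{Y=0\}=\mathcal S$, and $\nabla^2Y$ is positive definite at every point of $\mathcal S$.*

*Proof.* For $g\in\mathcal H$, put $\mu^t=\mathcal M(Z+tg)$ and $r_t=k*(\mu^t-\mu)$. By (5.1), the path $t\mapsto r_t\in\mathcal H$ is Lipschitz, hence differentiable at almost every $t$. By Fubini's theorem, it is almost surely differentiable at some deterministic $t_0$. The laws of $Z$ and $Z+t_0g$ are equivalent, so it is almost surely differentiable at $0$. Applying this to a countable dense set and using (5.1), we find that almost surely the derivative at $0$ exists for every $g\in\mathcal H$ simultaneously.

Fix such a realization, and let $g\in\mathcal H$ be nonnegative and vanish on $\mathcal S$. For $t\le0$, the measure $\mu$ also solves the problem for $Z+tg$, so $r_t=0$. The derivative at $0$ therefore vanishes. As $t\downarrow0$,

$$Y^t:=Y-tg+r_t\ge0,\qquad Y^t=0\text{ on }\operatorname{supp}(\mu^t),\qquad\|r_t\|_{C^2(\mathbb R^d)}=o(t).$$

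Suppose that $Y(a)=0$ for some $a\notin\mathcal S$. Take $g=\psi^2$ with $\psi$ from Lemma 5.3. Then $Y^t(a)=-t+o(t)<0$, a contradiction.

Next suppose that $a\in\mathcal S$ and $\partial_v^2Y(a)=0$ for a unit vector $v$. Take $g=\psi^2|x-a|^2$. For a polynomial $\Pi$, writing $\psi^2\Pi=k*\gamma$ gives $\int\psi^2\Pi\,d(\mu^t-\mu)=\int\gamma\,r_t=o(t)$. That is,

$$\int\psi^2\Pi\,d\mu^t=\mu(\{a\})\Pi(a)+o(t).$$

A smooth function of polynomial growth lies between two polynomials that agree with it at $a$, so the same expansion holds for such functions. Apply it to $\partial_v^2Y$ and to $\partial_v^2g$, whose values at $a$ are $0$ and $2$. Every point of $\operatorname{supp}(\mu^t)$ minimizes $Y^t$, so

$$0\le\int\psi^2\,\partial_v^2Y^t\,d\mu^t=-2t\mu(\{a\})+o(t).$$

This is again a contradiction. $\square$

*Proof of Theorem 1.2.* Existence and uniqueness follow from Lemma 5.1. The field $Z$ is mixing because its covariance tends to zero. Hence its factor $\mathcal S$ is stationary, and ergodic even under integer translations. Define $\rho_d$ to be its intensity, which is finite by Lemma 5.2. If $\rho_d=0$, then $\mu=0$ and $Z\le0$ almost surely, which is false.

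Realize the convergence in Lemma 5.2 almost surely, and fix a compact box $A$. By stationarity, $\mathcal S\cap\partial A$ is almost surely empty. By Proposition 5.4, the points of $\mathcal S\cap A$ have small disjoint balls around them on which $\nabla^2Y$ is uniformly positive definite, and $Y$ is bounded away from zero on the rest of $A$.

For large $n$, the same holds for $Y_n(b_n+\cdot)$. This nonnegative function then has at most one zero in each ball and none elsewhere in $A$. Vague convergence puts positive fitted mass in each ball. So each ball contains exactly one translated atom, and $A$ contains no others. $\square$

*Proof of Theorem 1.1.* Let $\mathcal E''$ be the part of $\mathcal E'$ on which $N_n(Q)<J$ for every lattice cube centered in $B_{R/2-T}$. Proposition 4.1 with large $p$ and a union bound give $\mathbb P(\mathcal E'')\to1$.

Fix an integer $\ell$, and tile $\mathbb R^d$ by cubes of side $\ell$ made of lattice cubes. Call a tile regular if its center is regular. The regular tiles have total volume $(1+o(1))\omega_d(R/2)^d$. By Theorem 1.2 and the second-moment bound in Proposition 4.1,

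$$\max_{A\text{ regular}}\mathbb E\Big[\Big|\frac{N_n(A)}{\ell^d}-\rho_d\Big|\mathbf 1_{\mathcal E''}\Big]\longrightarrow\epsilon_\ell:=\mathbb E\Big|\frac{|\mathcal S\cap[0,\ell)^d|}{\ell^d}-\rho_d\Big|.$$

The mean ergodic theorem gives $\epsilon_\ell\to0$ as $\ell\to\infty$.

The atoms outside the regular tiles fall into three groups.

- Those outside $B_{R/2-2T}$ number $o_{\mathbb P}(R^d)$, by Proposition 4.4.
- On $\mathcal E''$, the lattice cubes centered in $B_{2\sqrt R}$ contain at most $CR^{d/2}J=o(R^d)$ atoms.
- The rest lie in $o(R^d)$ lattice cubes, each with bounded expected count on $\mathcal E''$ by Proposition 4.1.

Letting $n\to\infty$ and then $\ell\to\infty$ shows that $|\operatorname{supp}(\widehat G_n)|/\{\omega_d(R/2)^d\}\to\rho_d$ in probability. Since $(R/2)^d=2^{-d/2}(\log n)^{d/2}$, the theorem follows. $\square$
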